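# A Fundamental Theorem of Learning Under Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which learning problems can be solved when two groups must incur the same risk and the predictor does not observe the group. Fair empirical risk minimization (FERM) is known to succeed under uniform convergence. We prove a converse for every hypothesis class and every bounded loss satisfying a mild regularity condition. If any algorithm learns the class fairly, even an improper or randomized one, then so does FERM with a constant rule as fallback. This happens exactly when uniform convergence holds among the hypotheses that beat that rule, and we identify a dimension that characterizes it. Without the constraint, learnability implies neither uniform convergence nor the success of empirical risk minimization. Consequently, fair multiclass learning is governed by the graph dimension, and some learnable classes cannot be learned fairly. The dimension-free guarantees of convex learning and of large-margin classification also fail under fairness constraints, for every algorithm.

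## 1 Introduction

A common way to make a learning algorithm fair is to require that its errors fall equally on two sensitive groups. Equal opportunity [2], for example, asks for equal error rates on the positive examples. In applications such as lending, group membership may be available for training while its use in individual decisions is prohibited.

Donini et al. [1] extended equal opportunity to a general loss and proposed to minimize the empirical risk under the empirical constraint. They proved that this method, FERM, is consistent in both risk and fairness. Their theorem is stated for learnable classes, and its proof uses uniform convergence. For binary classification the two properties coincide. For multiclass prediction, which they list as future work, and for convex learning they do not. Such problems can be learnable while empirical risk minimization fails [3, 4, 5]. This leaves open whether a learnable problem is always fairly learnable, and whether another principle can succeed where FERM does not.

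In this paper we answer both questions. In Section 2 we characterize learnability under the equal-risk constraint and show that FERM, with a constant fallback, learns whenever any algorithm does. In Section 3 we specialize to multiclass classification, where we also characterize learnability under equal opportunity. In Section 4 we turn to convex losses and kernels.

Our contributions are thus of two kinds. The first is a necessary and sufficient condition for fair learning with a general loss. The second is a set of separations between fair and ordinary learning, with matching upper and lower bounds. All results concern sample size, and the lower bounds allow unlimited computation.

**Previous Work.** Related results fall into three families. The first gives sufficient conditions. The guarantees in [1, 6, 7, 8], and those for general constrained learning in [9], all go through uniform convergence.

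The second family proves lower bounds for specific binary problems. Woodworth et al. [6] give statistical and computational lower bounds for equalized odds. Hou and Zhang [10] determine the cost of withholding the sensitive attribute under smoothness assumptions. These works do not characterize the classes that can be learned fairly.

The third family relates learnability to combinatorial structure. Cousins [11] does so for monotone aggregates of group risks, and Rothblum and Yona [12] for multi-group learning. Neither objective is a parity constraint. Hu et al. [13] characterize outcome indistinguishability by the fat-shattering dimension of the tests. Closest in spirit is Vapnik's key theorem [14], which derives one-sided uniform convergence from a strengthened form of consistency of empirical risk minimization. Our converse applies to every algorithm, under the risk and fairness requirements of [1].

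## 2 Fair Learnability

Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be sets of inputs, labels and actions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss. A *lottery* $\nu$ is a distribution on $\mathcal A$, and $\ell(\nu,y)$ is its expected loss. A *predictor* $f$ maps inputs to lotteries. For $z=(x,y)$ we write $\ell_f(z)=\ell(f(x),y)$. We fix a class $\mathcal F$ of deterministic predictors.

The learner receives $n$ independent examples $(x,s,y)$ from a distribution $\mu$, where $s\in\{a,b\}$ is the group. It may return any predictor, inside or outside $\mathcal F$. The predictor sees only $x$, which need not reveal $s$. To avoid questions of measurability, we take $\mu$ to be discrete.

### 2.1 Fairness Definitions

Let $\mathcal Y^+\subseteq\mathcal Y$ be the nonempty set of labels on which parity is required. Put
$$L(f)=\mathbb E\,\ell_f(z),\qquad L^{g}(f)=\mathbb E[\ell_f(z)\mid y\in\mathcal Y^+,\,s=g],\qquad \Gamma(f)=|L^a(f)-L^b(f)|.$$
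Hats denote empirical versions. Following [1], $f$ is *$\epsilon$-fair* if $\Gamma(f)\le\epsilon$. Equal opportunity corresponds to the zero-one loss and a single label in $\mathcal Y^+$. The choice $\mathcal Y^+=\mathcal Y$ gives the equal-risk constraint, called equalized loss in [8].

**Definition 1.** The class $\mathcal F$ is *$\epsilon$-fairly learnable* if for all $\alpha,\delta,p>0$ there are a sample size $n$ and an algorithm with the following property. Suppose that $\mathbb P\{y\in\mathcal Y^+,s=g\}\ge p$ for both groups and that $\mathcal F$ has an $\epsilon$-fair member. Then, with probability at least $1-\delta$, the output $\hat f$ satisfies
$$L(\hat f)\le\inf\{L(f):f\in\mathcal F,\ \Gamma(f)\le\epsilon\}+\alpha\qquad\text{and}\qquad\Gamma(\hat f)\le\epsilon+\alpha .$$
We write $n(\alpha)$ for the least such $n$ when $\epsilon=0$ and $\delta=p=1/4$. The class is *learnable* if the risk guarantee can be met for all distributions once the constraint is removed.

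A lottery whose loss does not depend on the label is fair under every distribution. We next define the best risk obtainable in this trivial way.

**Definition 2.** For a finite nonempty $Y_0\subseteq\mathcal Y$, let $K(Y_0)$ be the closed convex hull of the vectors $(\ell(u,y))_{y\in Y_0}$, $u\in\mathcal A$. Let $v(Y_0)$ be the least $c$ with $(c,\dots,c)\in K(Y_0)$, and set $v(Y_0)=2$ if there is none. The *trivial risk* is
$$v=\sup_{Y_0}v(Y_0)\in[0,1]\cup\{2\}.$$
The loss is *regular* if $v=2$, or if for every $\gamma>0$ some lottery $\nu_\gamma$ satisfies $\sup_y|\ell(\nu_\gamma,y)-v|\le\gamma$.

Every loss with finitely many labels is regular. So is every loss that is continuous in the action on a compact metric space (Lemma 1). The zero-one loss with $k\le\infty$ labels is regular with $v=1-1/k$, by uniform guessing. On $[0,1]$, the absolute loss has $v=1/2$ and the square loss has $v=2$.

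A class $\mathcal G$ *$\gamma$-shatters* $z_1,\dots,z_N$ if there are numbers $r_i$ such that, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal G$ has $\sigma_i(\ell_f(z_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $N$ is the fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal G)$. We set it to zero for the empty class.

**Definition 3.** For $\gamma\in(0,1]$, the *anchored dimension* of $\mathcal F$ is
$$\dim_\gamma(\mathcal F)=\sup_{z_0\in\mathcal X\times\mathcal Y}\operatorname{fat}_\gamma\big(\{f\in\mathcal F:\ell_f(z_0)\le v-\gamma\}\big).$$

Thus the shattering must be done by hypotheses that all beat the trivial risk on one common example, the anchor.

### 2.2 Fair Empirical Risk Minimization Is Universal

Given $\alpha\in(0,1]$, put $\gamma=\alpha/5$ and consider the FERM problem
$$\min\{\hat L(f):f\in\mathcal F,\ \hat\Gamma(f)\le\epsilon+2\gamma\}.\tag{1}$$
*Guarded FERM* takes any feasible $\tilde f$ within $\gamma$ of the optimal value. It returns $\tilde f$ if $\hat L(\tilde f)\le v-\gamma$, and the constant predictor $\nu_\gamma$ otherwise. If (1) is infeasible, the output is arbitrary.

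The following is our main result. All proofs are in the supplementary material.

**Theorem 1.** *Let $\mathcal Y^+=\mathcal Y$ and let the loss be regular. For every class $\mathcal F$ the following are equivalent.*

*(a) $\mathcal F$ is $\epsilon$-fairly learnable for $\epsilon=0$, or for arbitrarily small $\epsilon>0$.*

*(b) For every $\epsilon\ge0$, guarded FERM learns $\mathcal F$ $\epsilon$-fairly.*

*(c) For all $\gamma,\delta,p\in(0,1]$ and all large enough $n$, under every $\mu$ with group probabilities at least $p$, it holds with probability at least $1-\delta$ that*
$$\max_g|L^g(f)-\hat L^g(f)|\le\gamma\quad\text{for all }f\in\mathcal F\text{ with }\hat L(f)\le v-\gamma.$$

*(d) $\dim_\gamma(\mathcal F)<\infty$ for every $\gamma\in(0,1]$.*

*In this case guarded FERM needs $\tilde O\big((1+\dim_{\alpha/240}(\mathcal F))/(p\alpha^2)\big)$ examples.*

Clearly $\dim_\gamma\le\operatorname{fat}_\gamma$. Suppose that $v\ge1$, or that the loss takes values in $\{0,1\}$ and $\gamma\le v$. Then any shattered point can serve as anchor, so $\dim_\gamma\ge\operatorname{fat}_\gamma-1$. Finiteness of $\operatorname{fat}_\gamma$ at all scales is equivalent to uniform convergence [15]. Hence, if $v\ge1$ or the loss is binary with $v>0$, **fair learnability is equivalent to uniform convergence**. In general the anchor is needed, because hypotheses whose loss is everywhere at least $v$ can be added freely without affecting (d).

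The implication from (a) to (d) comes from a quantitative lower bound, valid for every $\mathcal Y^+$. For a finitely supported signed measure $\Delta$, write $\Delta(f)=\sum_z\Delta(z)\ell_f(z)$ and $\|\Delta\|=\sum_z|\Delta(z)|$.

**Theorem 2.** *Let $D_0$ be a distribution on $\mathcal X\times\mathcal Y$ and let $\Delta_0$ be a signed measure on $\mathcal X\times\mathcal Y^+$ of total mass zero, both finitely supported. Let $\Lambda\ge\max\{1,\|\Delta_0\|\}$, and assume that*
$$D_0(f)+\Delta_0(f)\ge c\quad\text{for every predictor }f.\tag{2}$$
*Let $\mathcal G\subseteq\mathcal F$ $\gamma$-shatter $N$ points of $\mathcal X\times\mathcal Y^+$. Fix $\eta\in(0,1]$, put $\tau=\gamma\eta/(8\Lambda)$, and suppose that*
$$N\ge\frac4{\tau^2},\qquad0<\alpha\le\eta\tau,\qquad n\le\frac{\eta^2\tau^4N}{4\alpha^2}.$$
*Then for every algorithm using $n$ examples there are $\mu$ and $f^*\in\mathcal G$ such that:*

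*(i) $\Gamma(f^*)=0$, and the two groups have equal mass on $\mathcal Y^+$.*

*(ii) The law of $(x,y)$ is $(1-\eta)D_0+\eta D'$, where $D'$ is supported on the shattered points and the support of $\Delta_0$.*

*(iii) With probability at least $1/2$, either $\Gamma(\hat f)>\alpha$ or $L(\hat f)\ge c-2\eta$.*

Condition (2) says that a predictor can do better than $c$ on $D_0$ only by being unfair when the groups differ in the direction $\Delta_0$. We let the groups differ in this direction and also in a random direction on the shattered points. The two contributions are weighted so that they cancel exactly for $f^*$. The learner cannot find the random direction, so it can be fair only by giving up its accuracy.

The situation changes if the predictor may use the group. For comparison we record a simple fact, which combines decoupled training [16] with the randomization of [2].

**Proposition 1.** *Let $\mathcal Y^+=\mathcal Y$, let the loss be regular with $v\le1$, and allow the output to depend on $(x,s)$. Then, for every $\epsilon$, $\mathcal F$ is $\epsilon$-fairly learnable if and only if it is learnable.*

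Withholding the sensitive attribute therefore costs exactly the difference between learnability and condition (c).

## 3 Fair Learning with Many Classes

In this section $\mathcal A=\mathcal Y$ has at least two elements, and $\ell$ is the zero-one loss. Ordinary learnability is characterized by the DS dimension [5, 17].

We define a parameter $d^+$ as follows. If $|\mathcal Y^+|\ge2$, it is the VC dimension of $\{\ell_f:f\in\mathcal F\}$ on $\mathcal X\times\mathcal Y^+$. For $\mathcal Y^+=\mathcal Y$ this is the *graph dimension* $d_G$. If $|\mathcal Y^+|=1$, it is the supremum of the same VC dimension over the subclasses $\{f\in\mathcal F:f(x_-)=y_-\}$, where $x_-\in\mathcal X$ and $y_-\notin\mathcal Y^+$.

**Theorem 3.**

*(i) For every $\mathcal Y^+$, the class $\mathcal F$ is $0$-fairly learnable if and only if it is learnable and $d^+<\infty$. It is then $\epsilon$-fairly learnable for all $\epsilon$.*

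*(ii) Let $\mathcal Y^+=\mathcal Y$. If $d_G$ and $1/\alpha$ exceed an absolute constant, then $n(\alpha)=\Theta(d_G/\alpha^2)$, and FERM attains this bound.*

*(iii) Let $\mathcal Y^+=\mathcal Y$ and $d_G=\infty$. Then $\mathcal F$ is not $\epsilon$-fairly learnable for any $\epsilon<1$. This remains true if the predictor receives a copy of $s$ that is flipped independently with any fixed probability $\rho\in(0,1/2]$.*

Consider the following class from [4]. The inputs are the natural numbers, and the labels are the finite sets $B\subset\mathbb N$ together with a symbol $*$. Let $f_B(x)=B$ if $x\in B$, and $f_B(x)=*$ otherwise. This class is learnable, but it shatters every finite set of examples $(x,*)$. By Proposition 1 it can be learned fairly when $s$ is available at prediction time. By part (iii) it cannot once $s$ is observed with any positive noise rate, even if the permitted gap is $0.99$.

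## 4 Fair Learning with Convex Losses and Kernels

We first consider stochastic convex optimization. There is a single input, and $\mathcal A=\mathcal F$ is the unit ball of $\mathbb R^d$. A label is a convex $1$-Lipschitz function $y:\mathcal A\to[0,1]$, and $\ell(w,y)=y(w)$. Without the constraint, $O(1/\alpha^2)$ examples suffice in every dimension [3].

**Corollary 1.** *Let $\mathcal Y^+=\mathcal Y$. If $d$ and $1/\alpha$ exceed an absolute constant, then $n(\alpha)=\Theta(d/\alpha^2)$.*

We now return to the setting of [1], with $\mathcal Y=\{\pm1\}$, $\mathcal Y^+=\{+1\}$ and the zero-one loss. Here $\Gamma$ is the difference of equal opportunity. Kernel methods rely on a dimension-free guarantee: the error of the learned classifier is at most the best hinge risk in a ball, plus a vanishing term. No such guarantee holds under equal opportunity.

**Corollary 2.** *For every $\eta\in(0,1/4)$ there is $\kappa>0$ with the following property. Let $d\ge1/\kappa$, $\alpha\le\kappa$ and $n\le\kappa d/\alpha^2$. For every algorithm there is a distribution, with inputs in the unit ball of $\mathbb R^d$ and positive mass at least $1/4$ in each group, such that:*

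*(i) Some $w$ with $\|w\|\le\sqrt2$ has $\Gamma(\operatorname{sign}\langle w,\cdot\rangle)=0$ and $\mathbb E\max\{0,1-y\langle w,x\rangle\}\le2\eta$.*

*(ii) With probability at least $1/2$, the output has $\Gamma>\alpha$ or misclassification error at least $1/2-2\eta$.*

The order $d/\alpha^2$ is attained by FERM with the zero-one loss. With access to $s$, a support vector machine followed by the post-processing of [2] reaches error $O(\eta+\alpha)$ on these distributions from $O(1/\alpha^2)$ examples.

Proposition 1 of [1] bounds the unfairness of their convex method up to a residual $\hat\Delta$, which need not vanish as $n$ grows. Corollary 2 shows that every method with a dimension-free hinge-risk guarantee must leave some residual unfairness.

## 5 Conclusion and Future Work

We have characterized learnability under the equal-risk constraint for regular losses, and under equal opportunity for multiclass classification. Under the equal-risk constraint, the uniform convergence assumed in [1] is necessary among the hypotheses that beat a constant rule. No algorithm then learns more classes than guarded FERM.

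Two questions remain for general losses. One is to characterize learnability at a single fixed $\epsilon>0$. The other is to extend Theorem 1 to arbitrary $\mathcal Y^+$, for which Theorem 2 supplies a necessary condition.

# Supplementary Material

## A Proofs for Section 2

**Lemma 1.** *(i) For every $c<v$ there is a finitely supported signed measure $\lambda$ on $\mathcal Y$, of total mass one, with $\sum_y\lambda(y)\ell(\nu,y)\ge c$ for every lottery $\nu$.*

*(ii) The loss is regular if $\mathcal Y$ is finite, or if $\mathcal A$ is compact metric and each $\ell(\cdot,y)$ is continuous.*

**Proof.** (i) Choose $Y_0$ with $v(Y_0)>c$. The closed ray $\{(t,\dots,t):t\le c\}$ misses the compact convex set $K(Y_0)$. By strict separation there are $\beta\in\mathbb R^{Y_0}$ and $\kappa>0$ with
$$\langle\beta,k\rangle\ge t\sum_y\beta_y+\kappa\qquad\text{for all }k\in K(Y_0),\ t\le c.$$
Letting $t\to-\infty$ gives $\sum_y\beta_y\ge0$. If this sum is positive, divide $\beta$ by it. If it is zero, take $\lambda=\delta_y+2\beta/\kappa$ for any $y\in Y_0$, where $\delta_y$ is the point mass at $y$.

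(ii) The quantity $v(Y_0)$ is nondecreasing in $Y_0$. For finite $\mathcal Y$ we therefore have $v=v(\mathcal Y)$, and regularity follows from the definition of $K(\mathcal Y)$.

In the second case assume $v\le1$. For each $Y_0$, consider the pairs $(\nu,c)$ with $c\in[0,v]$ and $\ell(\nu,y)=c$ on $Y_0$. These sets are nonempty, compact in the weak topology, and have the finite intersection property. A common point has constant loss $c\ge v(Y_0)$ for all $Y_0$, so $c=v$. ∎

**Proof of Theorem 2.** Let $z_1,\dots,z_N$ be the shattered points, with levels $r_i\in[0,1]$ and witnesses $f_\sigma\in\mathcal G$.

*The distributions.* Put
$$G=\frac{\Delta_0}\Lambda,\qquad W_\sigma=\frac1{2N}\sum_{i=1}^N\sigma_i(\delta_{z_i}-\delta_{z_1}),\qquad D_2=\frac1{2N}\sum_{i=1}^N(\delta_{z_i}+\delta_{z_1}).$$
Let $D_1$ be the distribution obtained from $|G|$ by adding the missing mass at $z_1$. Then $|G|\le D_1$ and $|W_\sigma|\le D_2$ as measures. In particular $|G(f)|\le1$ and $|W_\sigma(f)|\le1$ for all $f$.

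With $\theta=\alpha/(\eta\tau)\le1$, define
$$D=(1-\eta)D_0+\frac\eta2(D_1+D_2),\qquad M_\sigma=\frac{\theta\eta}2\big[W_\sigma(f_\sigma)\,G-G(f_\sigma)\,W_\sigma\big].$$
The signed measure $M_\sigma$ has mass zero, is supported on $\mathcal X\times\mathcal Y^+$, and satisfies $|M_\sigma|\le\theta D$. Hence
$$\mu_\sigma(z,a)=\frac{D(z)+M_\sigma(z)}2,\qquad\mu_\sigma(z,b)=\frac{D(z)-M_\sigma(z)}2$$
defines a distribution satisfying (ii). Each group has mass $q/2$ on $\mathcal Y^+$, where $q=D(\mathcal X\times\mathcal Y^+)\in(0,1]$. Under $\mu_\sigma$, every predictor satisfies
$$\Gamma(f)=\frac{\theta\eta}{q}\,\big|W_\sigma(f_\sigma)G(f)-G(f_\sigma)W_\sigma(f)\big|.\tag{3}$$
Thus $\Gamma(f_\sigma)=0$, and (i) holds with $f^*=f_\sigma$.

*The witness correlates with $\sigma$.* Draw $\sigma$ uniformly. Shattering gives
$$W_\sigma(f_\sigma)\ge\frac\gamma2-\frac{|\sum_i\sigma_ir_i|+|\sum_i\sigma_i|}{2N}.$$
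The last fraction has mean at most $N^{-1/2}$, and $N\ge256/\gamma^2$. By Markov's inequality, $W_\sigma(f_\sigma)\ge\gamma/4$ with probability at least $3/4$.

*The output does not.* Let $P$ be the law of $(\sigma,\hat f)$ when the sample comes from $\mu_\sigma$. Let $Q$ be its law when the sample has $z\sim D$ and an independent uniform $s$. The chi-square divergence for one example is $\sum_zM_\sigma(z)^2/D(z)\le\theta^2$. Therefore
$$\mathrm{KL}(P\|Q)\le n\theta^2\le N\tau^2/4.$$
Let $E$ be the event $|W_\sigma(\hat f)|>\tau$. Under $Q$ the output is independent of $\sigma$, so Hoeffding's inequality gives $Q(E)\le2e^{-2N\tau^2}$. Data processing gives the standard bound $P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2$. Since $N\tau^2\ge4$,
$$P(E)\le\frac{N\tau^2/4+\ln2}{2N\tau^2-\ln2}\le\frac14.$$

*Conclusion.* By averaging, there is a $\sigma$ with $W_\sigma(f_\sigma)\ge\gamma/4$ for which $|W_\sigma(\hat f)|\le\tau$ with probability at least $1/2$. On this event, suppose that $\Gamma(\hat f)\le\alpha$. Then (3) gives
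$$\frac\gamma4|G(\hat f)|\le\frac{\alpha}{\theta\eta}+\tau=2\tau.$$
Hence $\Delta_0(\hat f)\le8\Lambda\tau/\gamma=\eta$, and (2) gives $D_0(\hat f)\ge c-\eta$. Finally, $L(\hat f)\ge D_0(\hat f)-\eta\ge c-2\eta$. ∎

**Proof of Theorem 1.** The implication (b)⇒(a) is immediate.

*(a)⇒(d).* Fix $\gamma$ and take $\lambda$ from Lemma 1 with $c=v-\gamma/4$. Put
$$\Lambda=\|\lambda\|+1,\qquad\eta=\gamma/8,\qquad\tau=\gamma\eta/(8\Lambda),\qquad\alpha=\eta\tau.$$
By (a), for some $\epsilon\le\alpha/2$ there is an $\epsilon$-fair learner with accuracy $\alpha/2$ and $\delta=p=1/4$. Let $n\ge1$ be its sample size. None of these quantities depends on an anchor.

Suppose that, for some $z_0=(x_0,y_0)$, the class $\mathcal G=\{f\in\mathcal F:\ell_f(z_0)\le v-\gamma\}$ $\gamma$-shatters $N\ge4n/\tau^2$ points. Take
$$D_0=\delta_{z_0},\qquad\Delta_0=\sum_y\lambda(y)\delta_{(x_0,y)}-\delta_{z_0}.$$
Lemma 1 gives (2), and the numerical conditions of Theorem 2 hold. We obtain a distribution with equiprobable groups and a $0$-fair $f^*$ with
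$$L(f^*)\le v-\gamma+\eta=v-7\gamma/8.$$
With probability at least $1/2$, the learner has either $\Gamma(\hat f)>\alpha\ge\epsilon+\alpha/2$, or $L(\hat f)\ge v-\gamma/2>L(f^*)+\alpha/2$. This contradicts its guarantee. Hence $\dim_\gamma(\mathcal F)\le4n/\tau^2$.

*(d)⇒(c).* We use the following bound from [15]. Suppose a class of $[0,1]$-valued functions has fat-shattering dimension at most $d\ge1$ at scale $\xi/24$. Then
$$O\big(\xi^{-2}(d\ln^2(d/\xi)+\ln(1/\delta'))\big)$$
independent examples make all empirical means $\xi$-accurate with probability at least $1-\delta'$.

Any $f$ with $\hat L(f)\le v-\gamma$ belongs to one of the classes
$$\mathcal F_i=\{f\in\mathcal F:\ell_f(z_i)\le v-\gamma\},\qquad i=1,\dots,n,$$
where $z_1,\dots,z_n$ is the sample. We treat the anchor as a compression set of size one [18].

Condition on all group memberships. With probability at least $1-2e^{-pn/8}$, each group has at least $pn/2$ examples. Fix $i$ and $g$, and condition also on $z_i$. The class $\mathcal F_i$ is now fixed, and $\operatorname{fat}_{\gamma/48}(\mathcal F_i)\le\dim_{\gamma/48}(\mathcal F)$. The other examples of group $g$ are independent draws from that group.

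Apply the bound with $\xi=\gamma/2$ and $\delta'=\delta/(4n)$. Restoring $z_i$ changes an empirical mean by at most $2/(pn)$, which is at most $\gamma/2$ for large $n$. A union bound over $i$ and $g$ proves (c) for all $n$ beyond $\tilde O((1+\dim_{\gamma/48})/(p\gamma^2))$.

*(c)⇒(b).* Let $L^*$ be the infimum in Definition 1, and fix an $\epsilon$-fair $f^*\in\mathcal F$ with $L(f^*)\le L^*+\gamma$. By (c) and Hoeffding's inequality, for large $n$ the following hold with probability at least $1-\delta$:

- the event in (c) occurs;
- $\hat L(f^*)$, $\hat L^a(f^*)$, $\hat L^b(f^*)$ and the group frequencies are within $\gamma$ of their population values.

Then $f^*$ is feasible in (1), so $\hat L(\tilde f)\le L^*+3\gamma$.

If $\hat L(\tilde f)\le v-\gamma$, then (c) gives $\Gamma(\tilde f)\le\epsilon+4\gamma$ and $L(\tilde f)\le\hat L(\tilde f)+2\gamma\le L^*+5\gamma$.

Otherwise $v<\hat L(\tilde f)+\gamma<2$, so $\nu_\gamma$ exists. It satisfies $\Gamma(\nu_\gamma)\le2\gamma$ and $L(\nu_\gamma)\le v+\gamma\le L^*+5\gamma$.

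Since $\gamma=\alpha/5$, this proves (b) and the stated sample size. ∎

**Proof of Proposition 1.** Given an ordinary learning problem, assign groups by independent fair coins. Every member of $\mathcal F$ is then $0$-fair. Averaging the output of a fair learner over $s$ solves the ordinary problem.

Conversely, learn a predictor $f_g$ on each group with $L^g(f_g)\le\inf_{f\in\mathcal F}L^g(f)+\gamma$. On fresh data, compute an estimate $r_g$ within $\gamma$ of $L^g(f_g)$. If $r_g>v$, replace $f_g$ by $\nu_\gamma$ and $r_g$ by $v$. Say that $r_a\le r_b$. If $r_b-r_a>\epsilon$, mix $f_a$ with $\nu_\gamma$, using the weight $t\in[0,1]$ for which $(1-t)r_a+tv=r_b-\epsilon$.

The resulting group risks are within $\gamma$ of $\max\{r_a,r_b-\epsilon\}$ and $r_b$. For every $\epsilon$-fair $f^*\in\mathcal F$, these two numbers are at most $L^a(f^*)+2\gamma$ and $L^b(f^*)+2\gamma$, respectively. The output therefore has $\Gamma\le\epsilon+2\gamma$ and excess risk at most $3\gamma$. ∎

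## B Proofs for Section 3

**Proof of Theorem 3(i), necessity.** Given an ordinary learning problem, mix in a fixed example from $\mathcal X\times\mathcal Y^+$ with small weight and assign groups by fair coins. All predictors are then $0$-fair, and their risks change by at most that weight. So a $0$-fairly learnable class is learnable.

Next let $z_0=(x_0,y_0),z_1,\dots,z_N$ be shattered as in the definition of $d^+$. Let $\mathcal G$ consist of the witnesses that are correct on $z_0$. It $\tfrac12$-shatters $z_1,\dots,z_N$.

If $|\mathcal Y^+|\ge2$, choose $y'\in\mathcal Y^+\setminus\{y_0\}$ and put
$$D_0=\delta_{z_0},\qquad\Delta_0=\tfrac12(\delta_{(x_0,y')}-\delta_{z_0}).$$
If $|\mathcal Y^+|=1$, let $(x_-,y_-)$ be the example defining the subclass and put
$$D_0=\tfrac12(\delta_{z_0}+\delta_{(x_-,y_-)}),\qquad\Delta_0=\tfrac12(\delta_{(x_-,y_0)}-\delta_{z_0}).$$
In both cases $D_0+\Delta_0$ is uniform on two different labels at one input. Hence (2) holds with $c=1/2$ and $\Lambda=1$, while $D_0(f)=0$ on $\mathcal G$.

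Apply Theorem 2 with $\eta=1/10$. Each group has mass at least $1/4$ on $\mathcal Y^+$, and $L(f^*)\le1/10$. With probability at least $1/2$, the output has $\Gamma>\alpha$ or risk at least $3/10$. Therefore
$$n(\alpha)=\Omega(N/\alpha^2)\tag{4}$$
whenever $N$ and $1/\alpha$ exceed an absolute constant. In particular $d^+$ must be finite.

**Proof of Theorem 3(ii).** The lower bound is (4) with $N=d_G-1$. The loss class has VC dimension $d_G$, so its uniform deviation on $m$ examples is $O(\sqrt{(d_G+\ln(1/\delta))/m})$ with probability at least $1-\delta$. Apply this in each group. The argument for (c)⇒(b), with no fallback needed, gives the upper bound for every $\epsilon$.

**Proof of Theorem 3(i), sufficiency.** The case $\mathcal Y^+=\mathcal Y$ was just covered. Otherwise fix $y_\circ\notin\mathcal Y^+$. We build a finite list of candidates by enumerating subsamples, as in [19].

Draw a sample $S$ of size $m$. Consider each subsequence $J$ for which some $f_J\in\mathcal F$ is correct on exactly the examples $J$ of $S$. Let $g_J$ be the output of an ordinary learner run on $J$. We may take $g_J$ to be deterministic, since predicting the label that has probability above $1/2$, when there is one, at most doubles the error. Define
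$$h_J(x)=\begin{cases}g_J(x)&\text{if }g_J(x)\notin\mathcal Y^+\text{ or }g_J(x)=f_J(x),\\ y_\circ&\text{otherwise.}\end{cases}$$
The list consists of all the $h_J$ and one constant predictor with value in $\mathcal Y^+$.

Fix an $\epsilon$-fair $f^*\in\mathcal F$ and $\gamma>0$. Let $C$ be the event $f^*(x)=y$, and let $J$ be the part of $S$ that lies in $C$. The following claims hold with probability tending to one as $m$ grows, uniformly in $\mu$ and $f^*$.

First,
$$\mathbb P\{C,\ g_J(x)\ne y\}\le\gamma.\tag{5}$$
This is trivial if $\mathbb P(C)\le\gamma$. Otherwise $J$ is a large independent sample from $\mu(\cdot\mid C)$, under which $f^*$ has zero risk.

Second, suppose that $|\mathcal Y^+|\ge2$ or that $J$ contains a label outside $\mathcal Y^+$. Then
$$\mathbb P\{y\in\mathcal Y^+,\ \ell_{f_J}(z)\ne\ell_{f^*}(z)\}\le\gamma.\tag{6}$$
Indeed, this event contains no sample point. If $|\mathcal Y^+|\ge2$, such events form a family of VC dimension $d^+$, and uniform convergence applies. If $|\mathcal Y^+|=1$, then $f_J$ lies in a subclass $\{f:f(x_i)=y_i\}$ with $y_i\notin\mathcal Y^+$. Condition on $z_i$, apply uniform convergence to that subclass, and take a union bound over $i$.

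On labels in $\mathcal Y^+$, the predictor $h_J$ is correct exactly when both $g_J$ and $f_J$ are. On other labels it is correct whenever $g_J$ is. By (5) and (6),
$$L(h_J)\le L(f^*)+2\gamma,\qquad\Gamma(h_J)\le\epsilon+4\gamma/p.$$

In the remaining case, $|\mathcal Y^+|=1$ and $J$ has no label outside $\mathcal Y^+$. Except with probability $(1-\gamma)^m$, this implies $\mathbb P\{C,\,y\notin\mathcal Y^+\}\le\gamma$. The constant predictor then has $\Gamma=0$ and risk at most $L(f^*)+\gamma$.

Now take $\gamma=p\alpha/16$ and $f^*$ within $\gamma$ of the optimum. The list has at most $2^m+1$ members. Run FERM over it on a second sample, with constraint $\hat\Gamma\le\epsilon+\alpha/2$. Hoeffding's inequality and a union bound give the guarantee of Definition 1.

**Proof of Theorem 3(iii).** If $\mathcal Y$ is finite, then $d_G=\infty$ rules out ordinary learnability [20]. Assigning groups by fair coins then rules out fair learnability, even with access to $s$.

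Let $\mathcal Y$ be infinite. Fix a rational $\beta\in(0,1-\epsilon)$, and choose $\alpha>0$ with
$$\frac{3\alpha}{2\beta\rho}<1-\beta-\epsilon-\alpha.\tag{7}$$
Suppose a learner achieves accuracy $\alpha$ from $n$ examples, with $\delta=p=1/4$.

Take $2N$ shattered examples $(x_i,y_i)$, where $\beta N$ is an integer. Their inputs are distinct, because some hypothesis is correct on all of them. Arrange them in $N$ pairs. In each pair, independently and uniformly, assign one point to each group.

The groups are equiprobable, and within a group the input is uniform on its $N$ points. In group $a$ the label of $x_i$ is $y_i$. In group $b$ it is $y_i$ with probability $\beta$. Otherwise it is uniform on a fixed set of $N$ labels that contains none of $y_1,\dots,y_{2N}$.

By shattering, some member of $\mathcal F$ has accuracy $\beta$ on group $b$ and $\beta+\lfloor\epsilon N\rfloor/N$ on group $a$. It is $\epsilon$-fair. Let $A_a,A_b$ be the group accuracies of a successful output. Then
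$$A_a+A_b\ge2\beta+\epsilon-2\alpha-\tfrac1N,\qquad A_a\le A_b+\epsilon+\alpha.$$

Let $e_i\in[0,2]$ be the probability that the output does not predict $y_i$ at $x_i$, summed over the two values of the noisy attribute. Let $E_g$ be the average of $e_i$ over the points of group $g$. Each value of the noisy attribute has probability at least $\rho$ in each group. Hence
$$1-A_a\le E_a,\qquad A_b\le\beta(1-\rho E_b)+\tfrac1N.$$
These four inequalities imply
$$E_a\ge1-\beta-\epsilon-\alpha-\frac1N,\qquad E_b\le\frac{3(\alpha+1/N)}{2\beta\rho}.$$
By (7), for large $N$ the difference $E_a-E_b$ exceeds a fixed positive number with probability at least $3/4$.

On the other hand, the sample meets at most $n$ pairs. Given the sample and the output, the assignments in the other pairs are still independent and uniform. Therefore
$$\mathbb E|E_a-E_b|\le\frac{2n}N+\frac2{\sqrt N}.$$
This tends to zero as $N\to\infty$, a contradiction. ∎

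## C Proofs for Section 4

**Proof of Corollary 1.** The unit ball has a $\xi$-net of size $(3/\xi)^d$, and the losses are $1$-Lipschitz. Dudley's entropy bound gives uniform deviations $O(\sqrt{d/n})$ in each group. Hence FERM attains the upper bound.

For the lower bound we use a construction of Feldman [21]. For some $N=\Omega(d)$ there are unit vectors $w_\sigma$, $\sigma\in\{\pm1\}^N$, with pairwise inner products at most $1/2$. The functions
$$y_i(w)=\max\Big\{0,\ \max_{\sigma:\sigma_i=1}\langle w,w_\sigma\rangle-\tfrac12\Big\}$$
are admissible labels. The value $y_i(w_\sigma)$ is $1/2$ if $\sigma_i=1$ and $0$ otherwise, so these labels are $\tfrac14$-shattered.

Let $\mathbf 0$ and $\mathbf 1$ be the constant labels. Condition (2) holds for $D_0=\delta_{\mathbf 0}$ and $\Delta_0=\delta_{\mathbf 1}-\delta_{\mathbf 0}$, with $c=1$ and $\Lambda=2$. Apply Theorem 2 with $\eta=1/4$. Then $L(f^*)\le1/4$. Unless $n=\Omega(d/\alpha^2)$, with probability at least $1/2$ the output has $\Gamma>\alpha$ or risk at least $1/2$. ∎

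**Proof of Corollary 2.** Let $N=d-1$ and let $e_0,\dots,e_N$ be an orthonormal basis. The vectors
$$w_\sigma=e_0-\frac1{\sqrt N}\sum_{i=1}^N\sigma_ie_i$$
have norm $\sqrt2$. Their sign classifiers $\tfrac12$-shatter the points $(e_i,+1)$, $1\le i\le N$. Put
$$D_0=\tfrac12(\delta_{(e_0,+1)}+\delta_{(-e_0,-1)}),\qquad\Delta_0=\tfrac12(\delta_{(-e_0,+1)}-\delta_{(e_0,+1)}).$$
The measure $D_0+\Delta_0$ is uniform on the two labels at $-e_0$. So (2) holds with $c=1/2$ and $\Lambda=1$.

For $\kappa$ small enough in terms of $\eta$, Theorem 2 gives the required group masses, statement (ii), and a $w_\sigma$ whose sign classifier is $0$-fair. The hinge loss of $w_\sigma$ is zero on the support of $D_0$ and at most $2$ on the support of $D'$. This proves (i). ∎
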